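# Classification Theorem for Gradient Learning in Hypercomplex-Valued Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** *Tessarine- and quaternion-valued neural networks are both universal approximators. We show that they nevertheless learn different functions, and we classify hypercomplex algebras by what gradient methods can learn with them on Gaussian inputs. The classifying invariant is the group of norm-preserving elements that associate with all others: the smaller this group, the more can be learned. Whenever one algebra does not dominate another, the gap is exponential in the number of inputs. Tessarine and quaternion networks are incomparable, and changing one sign in the tessarine table gives a commutative algebra that dominates all four-dimensional algebras considered here.*

## 1. Introduction

A hypercomplex-valued neural network is specified by an architecture and a multiplication table. This paper determines how the table affects what can be learned in polynomial time.

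Approximation theory barely sees the table. The universal approximation theorem [Cybenko 1989] holds for quaternions [Arena et al. 1997], tessarines [Carniello et al. 2021], and all non-degenerate algebras [Valle et al. 2024]. On a compact set, a single hidden layer ReLU network over one such algebra of dimension $d$ can even be rewritten over any other with $d$ times as many neurons. Yet Carniello et al. suggested that commutativity might favor the tessarines, and they reported better training results than with a real network. Algebras have also been compared experimentally [Hoffmann et al. 2020, Vieira and Valle 2022].

We show that the relevant property is associativity. The elements of an algebra $\mathbb A$ that associate with all others determine a matrix algebra $\mathcal E(\mathbb A)$, and we prove the following.

- If the linear part of a target reveals a direction $u$, a single hidden layer network learns the target's dependence on all of $\mathcal E(\mathbb A)u$ (Theorem 1).
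- Directions far from $\mathcal E(\mathbb A)u$ can be exponentially hard for every depth and activation function (Theorem 2).
- Everything learnable over $\mathbb B$ is learnable over $\mathbb A$ if and only if $\mathcal E(\mathbb B)\subseteq\mathcal E(\mathbb A)$ (Theorem 3).
- For the usual multiplication tables, this inclusion also lets gradient flow over $\mathbb A$ reproduce gradient flow over $\mathbb B$ (Theorem 4).

The closest earlier results compare a structured network with an unstructured one. [Wu et al. 2023] compare complex and real neurons, [Li et al. 2021] and [Malach and Shalev-Shwartz 2021] separate convolutional from fully connected networks, and [Waber et al. 2026] obtain a polynomial gain from cyclic weight sharing. We know of no earlier comparison theorem for learning over algebras of equal dimension.

Several tools are borrowed. Lower bounds from the symmetry of training go back to [Ng 2004], and our Lemma 3 follows [Shamir 2018] and [Abbe and Boix-Adserà 2022]. Training the hidden layer briefly and then the output layer follows [Damian et al. 2022] and [Ba et al. 2022]. We silence unwanted components by negative biases, as in [Carniello et al. 2021].

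Section 2 introduces the invariant, and Section 3 fixes the learning model. Section 4 contains the theorems, which Section 5 applies to tessarines and quaternions. Section 6 discusses their scope.

## 2. Hypercomplex Algebras and Their Nuclei

An *algebra* $\mathbb A$ is the Euclidean space $\mathbb R^d$, with standard basis $e_0,\dots,e_{d-1}$ and coordinates $\pi_0,\dots,\pi_{d-1}$, equipped with a bilinear product whose identity is $1=e_0$. The product need not be associative. It is described by matrices $B_a$ such that $\pi_a(yx)=\langle y,B_ax\rangle$.

**We always assume that $B_0$ is invertible.** This is weaker than non-degeneracy in [Valle et al. 2024], which requires all $B_a$ to be invertible.

We say that $\mathbb A$ has a *signed table* if multiplication by each $e_a$, on either side, permutes the basis up to signs. All $B_a$ are then orthogonal. Table 1 gives three examples.

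**Table 1. Three four-dimensional algebras**

| Algebra | $\boldsymbol i^2$ | $\boldsymbol j^2$ | $\boldsymbol k^2$ | $\boldsymbol{ij}$ | $\boldsymbol{jk}$ | $\boldsymbol{ki}$ | Distinct units |
|---|---|---|---|---|---|---|---|
| Tessarines $\mathbb T$ | $-1$ | $1$ | $-1$ | $\boldsymbol k$ | $\boldsymbol i$ | $-\boldsymbol j$ | commute |
| Quaternions $\mathbb H$ | $-1$ | $-1$ | $-1$ | $\boldsymbol k$ | $\boldsymbol i$ | $\boldsymbol j$ | anticommute |
| Modified tessarines $\mathbb T'$ | $-1$ | $1$ | $1$ | $\boldsymbol k$ | $\boldsymbol i$ | $-\boldsymbol j$ | commute |

We identify $\mathbb A^n$ with $\mathbb R^D$, $D=dn$, and let $d\times d$ matrices act on it entry by entry. Euclidean and Frobenius norms are written $|\cdot|$. For $y\cdot x=\sum_l y_lx_l$ we have

$$\pi_a(y\cdot x)=\langle y,B_ax\rangle=\langle B_a^Ty,x\rangle. \tag{1}$$

Our invariant consists of the norm-preserving elements of the middle nucleus,

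$$U(\mathbb A)=\{c\in\mathbb A:\ (yc)x=y(cx)\ \text{ and }\ |cx|=|xc|=|x|\ \text{ for all }x,y\in\mathbb A\},$$

acting on $\mathbb A$ by left multiplication. The commutant of this action is

$$\mathcal E=\mathcal E(\mathbb A)=\{E\in\mathbb R^{d\times d}:\ E(cx)=c(Ex)\ \text{ for all }c\in U(\mathbb A),\ x\in\mathbb A\}.$$

A *symmetry* is a pair $(g,g')$ of orthogonal maps of $\mathbb A^n$ such that $(g'y)\cdot(gx)=y\cdot x$ for all $x,y$. Equivalently, $B_ag=g'B_a$ for all $a$. The first components form a group $G_n(\mathbb A)$.

**Lemma 1.**

*(a) The algebra $\mathcal E$ is generated by the matrices $B_a^TB_b$. It is closed under transposition, and $\dim\mathcal E\ge d$.*

*(b) The group $G_n(\mathbb A)$ consists of the orthogonal maps commuting with $\mathcal E$. For $n=1$, these are the maps $x\mapsto cx$ with $c\in U(\mathbb A)$.*

*(c) Every orthogonal $g'$ commuting with all $B_aB_b^T$ is the second component of a symmetry.*

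*Proof.* Let $\mathcal E_0$ be the algebra generated by the $B_a^TB_b$. It is closed under transposition and contains the positive definite matrix $S=B_0^TB_0$, hence also $I$ and $S^{\pm1/2}$. The matrix $O=B_0S^{-1/2}$ is orthogonal, and $\tilde B_a=O^TB_a$ belongs to $\mathcal E_0$.

A symmetry satisfies $g^TB_a^TB_bg=B_a^TB_b$, so $g$ commutes with $\mathcal E_0$. Conversely, if an orthogonal $g$ commutes with all $\tilde B_a$, then $(g,OgO^T)$ is a symmetry.

In (c), the map $g=O^Tg'O$ commutes with $\tilde B_a\tilde B_0^T=\tilde B_aS^{1/2}$. Taking $a=0$ shows that it commutes with $S$, and hence with every $\tilde B_a$. This proves (c).

For $n=1$, the symmetry condition reads $y\,g(x)=g'^{-1}(y)\,x$. Put $c=g(1)$. Setting $x=1$ and then $y=1$ gives $g'^{-1}(y)=yc$ and $g(x)=cx$, so $c\in U(\mathbb A)$. Conversely, these formulas define a symmetry for each $c\in U(\mathbb A)$.

Thus $\mathcal E$ is the commutant of the orthogonal elements of the commutant $\mathcal E_0'$. These elements span $\mathcal E_0'$: a symmetric element is a combination of $I$ and its spectral reflections, and a skew element $X$ is the derivative of $e^{tX}$ at $0$. The double commutant theorem gives $\mathcal E=\mathcal E_0$. Finally, $B_a1=e_a$, so the $d$ matrices $B_0^TB_a$ are linearly independent. □

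## 3. Basic Concepts on Gradient Learning

The input $x\in\mathbb A^n$ is a standard Gaussian vector, and $\|f\|^2=\mathbb E|f(x)|^2$. A function is *$P$-regular* if it is bounded by $P$ and $P$-Lipschitz. An *$\mathbb A$-network* is a square-integrable function

$$\mathcal N(x)=F(y_1\cdot x,\dots,y_M\cdot x;\psi)\in\mathbb A,$$

where $y_i\in\mathbb A^n$ and the *head* $F$, with real parameters $\psi$, is arbitrary. The head may contain any number of further layers.

The loss for a target $f$ is $\mathcal L=\frac12\|\mathcal N-f\|^2$. Its gradient is $\mathbb E[(\nabla\mathcal N)^T(\mathcal N-f)]$, where $\nabla\mathcal N$ is the Jacobian with respect to all parameters, computed by the chain rule.

**Definition 1.** *A learner of cost $K$ makes at most $K$ requests and then outputs an $\mathbb A$-network. Each request is an $\mathbb A$-network with at most $K$ real parameters and $\|\nabla\mathcal N\|\le K$. It is answered by an estimate of the gradient, called $\tau$-accurate if its error has norm at most $\tau$. The requests and the output are randomized functions of the history.*

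*An orthogonal map $R$ of $\mathbb R^D$ acts on histories by rotating every $y_i$ and every reported gradient with respect to a $y_i$. The learner respects $R$ if its choices commute in law with this action. It is isotropic if it respects every $R$.*

Gradient descent from zero or i.i.d. centered Gaussian first-layer weights is isotropic. It remains so with momentum, weight decay, norm clipping, Gaussian noise and layerwise schedules. From the same initialization, Adam respects all signed permutations.

For a symmetry $(g,g')$ we have $(g'y)\cdot x=y\cdot g^{-1}x$ and $\nabla_y\pi_a(y\cdot x)=B_ax=g'B_ag^{-1}x$. This gives the following property.

> **(S)** The map $g'$ turns a history for the target $f$ into a history for $f\circ g^{-1}$. Each network $\mathcal N$ becomes $\mathcal N\circ g^{-1}$, and the errors are rotated.

**Definition 2.** *Let $\mathcal F_n$ be classes of $\mathrm{poly}(n)$-regular targets on $\mathbb A^n$. They are learnable over $\mathbb A$ if, for all $n$ and $\epsilon>0$, some isotropic learner of cost $K=\mathrm{poly}(n,1/\epsilon)$ achieves $\|\mathcal N-f\|\le\epsilon$ with probability at least $0.9$, for every $f\in\mathcal F_n$ and every way of giving $1/K$-accurate answers.*

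*They are learnable by correlational queries if the same is achieved by an unrestricted algorithm that asks for $K$ numbers $\mathbb E\langle f,h\rangle$, with $\|h\|\le1$, to accuracy $1/K$.*

Let $\phi(s)=\max\{0,s\}$, and let $\phi_{\mathbb A}$ apply $\phi$ to each coordinate. The single hidden layer network, or $\mathbb A$-MLP, is

$$\mathcal N(x)=\sum_{i=1}^M\alpha_i\,\phi_{\mathbb A}(y_i\cdot x+\theta_i),\qquad \alpha_i,\theta_i\in\mathbb A. \tag{2}$$

Below, $C$ and $\kappa$ denote large and small positive constants. They may change from line to line and depend only on the algebras and a fixed integer $k$. We need a standard quantitative form of universal approximation.

**Lemma 2.** *Let $h:\mathbb R^k\to\mathbb A$ be $P$-regular, $P\ge2$, and let $z$ be a centered Gaussian vector whose coordinates have variance at most one. Then*

$$\Big\|h(z)-\sum_{q=1}^Q\gamma_q\,\phi(\langle\omega_q,z\rangle+\vartheta_q)\Big\|\le\frac1{4P}$$

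*for some $\gamma_q\in\mathbb A$, $\omega_q\in\mathbb R^k$ and $\vartheta_q\in\mathbb R$ with $|\omega_q|\le1$ and $Q,|\gamma_q|,|\vartheta_q|\le P^C$.*

*Proof.* Let $\ell\ge1$. Multiply $h$ by a Lipschitz cutoff equal to one on $[-\ell,\ell]^k$ and supported in $[-2\ell,2\ell]^k$, and extend periodically. A product Fejér mean of degree $(\ell P)^C$ approximates the result uniformly within $1/(16P)$, and its coefficients are $O(P)$.

Each of its terms is a sinusoid in one variable $\langle\omega,z\rangle$ with $|\omega|\le1$. Replace the sinusoid by its piecewise linear interpolant at $(\ell P)^C$ equally spaced points of $[-\sqrt k\ell,\sqrt k\ell]$, extended by constants. This gives a ReLU sum that is within $1/(8P)$ of $h$ on $[-\ell,\ell]^k$ and is bounded everywhere by $(\ell P)^C$. The complement of the cube has probability at most $2ke^{-\ell^2/2}$, so it suffices to take $\ell$ to be a large multiple of $P$. □

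## 4. Classification Theorem for Hypercomplex-Valued Neural Networks

### 4.1. What a Single Hidden Layer Learns

We train the network (2) in two stages, starting from $y_i=0$. All random draws are independent.

1. Repeat $d^4$ times: draw all $\alpha_i\sim N(0,I/M)$ and $\theta_i\sim N(0,\Lambda_1^2I)$, and update all $y_i\leftarrow y_i-\sqrt M\,\nabla_{y_i}\mathcal L$.
2. Draw all $\theta_i\sim N(0,\Lambda_2^2I)$, set $\alpha=0$, and take $T$ gradient steps of size $\eta$ on $\alpha$.

In the first stage, the backward pass multiplies a direction by some $B_b$, and the forward pass multiplies it by some $B_a^T$. The random output weights feed the result back into the residual, so successive steps generate all of $\mathcal E$.

**Theorem 1.** *For every $P\ge2$ there are hyperparameters $M,\Lambda_1,\Lambda_2,1/\eta,T,1/\tau\le P^C$, independent of $n$, with the following property. Let*

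$$f(x)=h(\langle v_1,x\rangle,\dots,\langle v_k,x\rangle),$$

*where $h$ is $P$-regular and $|v_j|\le1$. Put $u_b=\mathbb E[\pi_b(f(x))\,x]$, and suppose that*

$$v_j=\sum_{b=0}^{d-1}E_{jb}u_b\quad\text{with }E_{jb}\in\mathcal E,\ |E_{jb}|\le P. \tag{3}$$

*Then training with arbitrary $\tau$-accurate gradients gives $\|\mathcal N-f\|\le1/P$ with probability at least $0.9$. The same holds for gradients computed on fresh mini-batches of size $nP^C$.*

*Proof.* We use two auxiliary parameters, $r$ and $m$. The quantities

$$1/r,\quad\Lambda_2,\quad m,\quad M,\quad\Lambda_1,\quad1/\eta,\quad T,\quad1/\tau$$

are chosen in this order, each a sufficiently large power of $P$, rounded when necessary.

*Step 1: the first stage is almost linear.* At step $t$, where $0\le t<d^4$, write $\xi_{it}=\sqrt M\alpha_i$, and let $\zeta_{ita}\in\{0,1\}$ indicate whether $\pi_a(\theta_i)>0$. Define $\Phi_{it}:\mathbb R^D\to\mathbb R^{D\times d}$ and its adjoint by

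$$\Phi_{it}y=\sum_a\zeta_{ita}(B_a^Ty)(\xi_{it}e_a)^T,\qquad \Phi_{it}^*\rho=\sum_a\zeta_{ita}B_a\rho\,(\xi_{it}e_a).$$

Here $\xi_{it}e_a$ is a product in $\mathbb A$, read as a column vector. Let $J$ be the matrix with columns $u_b$. By Bessel's inequality, $|J|\le P$.

Replace each ReLU by its linear piece at the bias. The network becomes a constant plus $M^{-1/2}\sum_i(\Phi_{it}y_i)^Tx$, and the update becomes

$$y_i\leftarrow y_i-\Phi_{it}^*\rho_t,\qquad\rho_t=M^{-1/2}\sum_i\Phi_{it}y_i-J. \tag{4}$$

We compare (4) with the true update. With probability $1-O(1/M)$, all first-stage draws satisfy $|\xi_{it}|\le M$ and $\Lambda_1/M^2\le|\pi_a(\theta_i)|\le M\Lambda_1$, and all second-stage biases satisfy $|\theta_i|\le M\Lambda_2$. Then (4) is affine with Lipschitz constant at most $M^C$, and its iterates have norm at most $M^C$.

At weights of norm at most $M^C$, the inputs $x$ for which some ReLU leaves its linear piece have probability at most $p=2dM\exp(-\Lambda_1^2/M^C)$. Both gradients have the form $\sum_aB_a\mathbb E[s_a(x)x]$. The scalar functions $s_a$ for the two networks agree outside that set and have $L^4$ norms at most $\Lambda_1M^C$. Since $|\mathbb E[s(x)x]|\le\|s\|$, the gradients differ by at most $\Lambda_1M^Cp^{1/4}$.

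This difference and $\tau$ can be made smaller than any prescribed power of $1/M$. By induction over the $d^4$ steps, the true weights stay within $1/M$ of those given by (4).

Solving (4) gives the final weights $-\sum_t\Phi_{it}^*\rho_t$, where

$$\rho_t=-J-\sum_{s<t}\Gamma_{ts}\rho_s,\qquad\Gamma_{ts}=M^{-1/2}\sum_{i=1}^M\Phi_{it}\Phi_{is}^*. \tag{5}$$

*Step 2: reduction to a fixed dimension.* Index the entries of $\mathbb A^{d^2}$ by pairs $(a,b)$. Let $u_b^\circ$ have the entry $e_a$ at position $(a,b)$ for each $a$, and zeros elsewhere. Define

$$\Pi:\mathbb A^{d^2}\to\mathbb A^n,\qquad(\Pi z)_l=\sum_{a,b}\pi_a\big((u_b)_l\big)\,z_{(a,b)}.$$

Then $\Pi u_b^\circ=u_b$, the operator norm of $\Pi$ is at most $P$, and $\Pi$ commutes with every $d\times d$ matrix. Hence the solution of (5) is the image under $\Pi$ of the solution for the matrix $J^\circ$ with columns $u_b^\circ$. From now on, $\rho_t$ and $\Gamma_{ts}$ refer to this recursion, which depends on neither $f$ nor $n$.

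Put $V=\sum_b\mathcal Eu_b^\circ$, and let $\mathcal X$ be the space of matrices with $d$ columns in $V$. Then $\rho_t\in\mathcal X$ and $\dim\mathcal X\le d^4$.

*Step 3: the residuals span $\mathcal X$.* Set aside the first $m\le\sqrt M$ neurons. Let $\tilde\Gamma_{ts}$ be the sum in (5) restricted to $i>m$, and let $\tilde\rho_t$ solve (5) with these coefficients.

The $\Phi_{it}$ are independent and centered, so products belonging to different pairs $s<t$ are uncorrelated. By the central limit theorem, as $M\to\infty$ the $\tilde\Gamma_{ts}$ converge jointly in law to independent centered Gaussian operators. Each limit has full support in the span $\mathcal G$ of the maps

$$\rho\longmapsto B_a^TB_b\,\rho\,(\xi'e_b)(\xi e_a)^T,\qquad\xi,\xi'\in\mathbb A. \tag{6}$$

We claim that a $\mathcal G$-invariant subspace $\mathcal R\subseteq\mathcal X$ containing $J^\circ$ equals $\mathcal X$. Let $W$ be the span of all columns of elements of $\mathcal R$. Taking $a=b=0$ in (6) shows that $B_0^TB_0w\,\xi^T\in\mathcal R$ for all $w\in W$ and all $\xi$. Since $B_0$ is invertible, $B_0^TB_0W=W$, and $\mathcal R$ contains every matrix with columns in $W$. Taking $\rho=we_b^T$ and $\xi=\xi'=1$ now gives $B_a^TB_bW\subseteq W$. Lemma 1 yields $W=V$, proving the claim.

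Consider (5) with the limiting Gaussian coefficients, and let $\mathcal R_t=\operatorname{span}\{\tilde\rho_s:s<t\}$ for $t\ge1$. If $\mathcal R_t\ne\mathcal X$, it is not $\mathcal G$-invariant. Given the past, the projection of $\tilde\rho_t$ onto $\mathcal R_t^\perp$ is then Gaussian with nonzero covariance, so $\tilde\rho_t\notin\mathcal R_t$ almost surely. Thus the $d^4$ residuals span $\mathcal X$, and the map

$$\Psi:\mathbb A^{d^4}\to V,\qquad\Psi\big((\xi_t)_t\big)=-B_0^TB_0\sum_t\tilde\rho_t\xi_t,$$

is almost surely onto.

The singular values of $\Psi$ are continuous functions of $\tilde\Gamma$. By the portmanteau theorem, for all large $M$ the following holds with probability at least $0.99$: we have $|\tilde\Gamma|\le C$, and $\Psi$ has a right inverse of norm at most $C$.

By Markov's inequality, $\sum_{i\le m}\sum_t|\xi_{it}|^2\le Cm$ with probability at least $0.99$. Then $|\Gamma-\tilde\Gamma|$ and $|\rho_t-\tilde\rho_t|$ are at most $Cm/\sqrt M$. The true final weights therefore satisfy

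$$\Big|y_i+\Pi\sum_t\Phi_{it}^*\tilde\rho_t\Big|\le\frac{CPm^2}{\sqrt M}+\frac1M\le r,\qquad i\le m. \tag{7}$$

*Step 4: the hidden layer contains a good approximant.* Apply Lemma 2 to $h$, and put $w_q=\sum_j\omega_{qj}v_j$. By (3), $w_q=\Pi w_q^\circ$ for some $w_q^\circ\in V$ of norm at most $CP$. Choose $\xi^q$, depending only on $\tilde\Gamma$ and $f$, with $\Psi\xi^q=w_q^\circ/P$ and $|\xi^q|\le C$.

Say that a neuron $i\le m$ *serves* $q$ if:

- $(\zeta_{ita})_a=(1,0,\dots,0)$ for every $t$;
- $|(\xi_{it})_t-\xi^q|\le r$;
- its second-stage bias satisfies $|\pi_0(\theta_i)-\vartheta_q/P|\le r$ and $\pi_a(\theta_i)\le-\Lambda_2$ for $a\ge1$.

Given $\tilde\Gamma$, these events are independent over $i\le m$. Each has probability at least $\kappa r^{d^5+1}/\Lambda_2$, provided $\Lambda_2\ge\max_q|\vartheta_q|$. Divide the $m$ neurons into $Q$ groups of nearly equal size. For large $m$, with probability at least $0.99$ every $q$ is served by a neuron of the $q$th group.

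For such a neuron, (7) gives $|B_0^Ty_i-w_q/P|\le CPr$, and hence $|y_i|\le C$. Using (1) and $\phi(s-\Lambda_2)\le s^2/\Lambda_2$, we obtain

$$\big\|\phi_{\mathbb A}(y_i\cdot x+\theta_i)-P^{-1}\phi(\langle w_q,x\rangle+\vartheta_q)\,e_0\big\|\le CPr+C/\Lambda_2.$$

Give one such neuron for each $q$ the output weight $P\gamma_q$, and give all other neurons the weight zero. The resulting vector $\alpha^*$ satisfies $|\alpha^*|\le P^C$, and its network is within $1/(2P)$ of $f$.

*Step 5: the second stage.* The loss is a convex quadratic in $\alpha$ whose Hessian has norm at most $M^C\le1/\eta$. Exact gradient descent therefore reaches a loss of at most

$$\mathcal L(\alpha^*)+\frac{|\alpha^*|^2}{2\eta T}\le\frac1{4P^2}.$$

Each exact step is nonexpansive. Gradient errors thus move the final $\alpha$ by at most $\eta T\tau$, and the network by at most $M^CT\tau\le1/(4P)$. This gives $\|\mathcal N-f\|\le1/P$. The total failure probability is at most $0.03+O(1/M)\le0.05$.

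On these events, as long as the earlier gradients were $\tau$-accurate, all parameters have norm at most $P^C$. A one-sample gradient then has second moment at most $nP^C$. Chebyshev's inequality and a union bound over the steps give the statement for mini-batches. □

Stopped whenever a parameter norm exceeds $P^C$, this algorithm is an isotropic learner of cost $nP^C$.

### 4.2. What No Architecture Learns

For $|u|=1$, consider the real-valued target

$$f_{u,v}(x)=\sin\langle u,x\rangle+\cos\langle v,x\rangle. \tag{8}$$

Its linear part is $u_0=e^{-1/2}u$. By Theorem 1, the $\mathbb A$-MLP learns it in polynomial time whenever $v=Eu$ with $E\in\mathcal E$ and $|E|\le\mathrm{poly}(n)$. We now show that the subspace $\mathcal Eu$ cannot be enlarged.

**Lemma 3.** *Let $(g,g')$ be a random symmetry with $gu=u$, let $\tilde g$ be an independent copy of $g$, and put*

$$\beta^2=\mathbb E\exp\big(-\min_\pm|gv\pm\tilde gv|^2\big).$$

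*A learner of cost $K$ that respects every value of $g'$ satisfies*

$$\mathbb P\big(\|\mathcal N-f_{u,v}\|<\tfrac12\big)\le4\beta+K^{3/2}\beta^{1/2}/\tau \tag{9}$$

*in each of two settings: (i) it receives suitably chosen $\tau$-accurate answers; (ii) it receives exact gradients plus independent $N(0,\tau^2I)$ noise.*

*Proof.* Write $\chi_v(x)=\cos\langle v,x\rangle$. In $L^2$,

$$\langle\chi_v,\chi_w\rangle=\tfrac12\big(e^{-|v-w|^2/2}+e^{-|v+w|^2/2}\big).$$

The operator $\mathbb E_g[\chi_{gv}\otimes\chi_{gv}]$ therefore has Hilbert–Schmidt norm at most $\beta$. Hence

$$\mathbb E_g\langle h,\chi_{gv}\rangle^2\le\beta\|h\|^2\qquad\text{for all real }h\in L^2. \tag{10}$$

Consider a reference run on the target $\bar f=\sin\langle u,\cdot\rangle$, with exact gradients in setting (i) and noisy gradients in setting (ii). By (S), its law is invariant under every $g'$.

At request $t$, the gradients for $\bar f$ and $f_{u,v}$ differ by $\Delta_t(v)=\mathbb E_x[\chi_v\nabla(\pi_0\mathcal N_t)]$. By invariance, $|\Delta_t(v)|$ and $|\Delta_t(gv)|$ have the same law in the reference run. Applying (10) to each coordinate gives

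$$\sum_t\mathbb E|\Delta_t(v)|^2\le K^3\beta. \tag{11}$$

For the output of the reference run, let $h$ be $\pi_0\mathcal N-\bar f$ normalized in $L^2$, or zero if this difference vanishes. The same argument gives $\mathbb E\langle h,\chi_v\rangle^2\le\beta$. Since $\|\mathcal N-f_{u,v}\|^2\ge\frac12-\langle h,\chi_v\rangle^2$, this output is within $\frac12$ of $f_{u,v}$ with probability at most $4\beta$.

In setting (i), answer with the gradient for $\bar f$ whenever it is $\tau$-accurate, and exactly otherwise. By (11), the run departs from the reference run with probability at most $\min\{1,K^3\beta/\tau^2\}$. In setting (ii), the Kullback–Leibler divergence of the reference run from the true run is at most $K^3\beta/(2\tau^2)$, and Pinsker's inequality applies. Both cases give (9). □

**Theorem 2.** *Let $\delta=\operatorname{dist}(v,\mathcal Eu)$ and $m=\lfloor n/(2d)\rfloor\ge1$. Every isotropic learner of cost $K$ over $\mathbb A$ satisfies (9), in both settings, with*

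$$\beta^2\le e^{-\delta^2}+2e^{-m/8}.$$

*Proof.* Write $v=v_1+v_2$ with $v_1\in\mathcal Eu$ and $v_2\perp\mathcal Eu$. Since $\mathcal E$ is closed under transposition, $W=\mathcal Ev_2$ is orthogonal to $\mathcal Eu$.

View elements of $\mathbb A^n$ as $d\times n$ matrices, with $\mathcal E$ acting on the left. The rows of $u$ and $v$ span a space $Z\subseteq\mathbb R^n$ of dimension at most $2d$, which contains the rows of all elements of $\mathcal Eu$ and $W$. Choose linear isometries $\iota_1,\dots,\iota_m:Z\to\mathbb R^n$ with mutually orthogonal images, where $\iota_1$ is the inclusion. Applied to rows, they commute with $\mathcal E$. The spaces $\iota_jW$ are orthogonal to each other and to $\mathcal Eu$.

For a uniformly random $R\in O(m)$, define

$$g(\iota_jw)=\sum_lR_{lj}\,\iota_lw\qquad(w\in W),$$

and let $g$ be the identity on the orthogonal complement of $\bigoplus_j\iota_jW$. This map is orthogonal, fixes $u$ and commutes with $\mathcal E$. By Lemma 1, it belongs to $G_n(\mathbb A)$.

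We have $gv=v_1+\sum_ls_l\iota_lv_2$ with $s$ uniform on the unit sphere of $\mathbb R^m$. Thus $|gv\pm\tilde gv|^2\ge\delta^2|s\pm\tilde s|^2\ge\delta^2$ whenever $|\langle s,\tilde s\rangle|\le\frac12$. By the spherical cap bound $\mathbb P(\langle s,\tilde s\rangle\ge t)\le e^{-mt^2/2}$ [Ball 1997], the opposite event has probability at most $2e^{-m/8}$. Lemma 3 completes the proof. □

### 4.3. The Classification

For arbitrary classes of targets, the group $G_n(\mathbb A)$ accounts for the entire effect of the algebra.

**Lemma 4.** *Classes $\mathcal F_n$ are learnable over $\mathbb A$ if and only if the classes $\{f\circ g:f\in\mathcal F_n,\ g\in G_n(\mathbb A)\}$ are learnable by correlational queries.*

*Proof.* By (S), an isotropic learner that learns $f$ also learns every $f\circ g$. Each coordinate of a gradient is a known number minus a correlation with the target. This proves necessity.

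For sufficiency, let the targets be $P$-regular, and take a query algorithm of cost $K$ for accuracy $\epsilon/2$. Setting a query $h$ to zero where $|h|>2PK$ changes its value by at most $1/(2K)$. Projecting the output onto the ball of radius $P$ does not increase its error. We may therefore work with polynomially bounded queries and output. We construct a learner that uses $\tau$-accurate gradients, with $1/\tau$ a sufficiently large polynomial.

The learner first takes $y_1,\dots,y_D$ to be the columns of a uniformly random orthogonal matrix $Y$. For $p=\pi_a(y_i\cdot x)$ and $q=\pi_b(y_j\cdot x)$, it requests the networks $\pm p+\psi q$ at $\psi=0$. Half the difference of the two $\psi$-derivatives of the loss is

$$\mathbb E[pq]=(Y^TB_aB_b^TY)_{ij}.$$

It thus obtains matrices $H_{ab}$ within $D\tau$ of $Y^TB_aB_b^TY$. Using only these matrices, it selects an orthogonal $R$ such that $|R^TH_{ab}R-B_aB_b^T|\le2D\tau$ for all $a,b$. Such a matrix exists, since $Y^T$ is one.

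The commutators of $X=YR$ with the $B_aB_b^T$ have norm at most $3D\tau$. For a $d\times d$ matrix, the distance to the commutant of the $B_aB_b^T$ is at most $C$ times the norm of its commutators with them. Applying this to each block shows that $X$ is within $CD\tau$ of a matrix commuting with all $B_aB_b^T$. The orthogonal polar factor $g'$ of that matrix also commutes with them, and $|X-g'|\le CD\tau$. Lemma 1(c) provides a symmetry $(g,g')$.

Let $\mathbf 1_l\in\mathbb A^n$ have the entry $1$ at position $l$ and zeros elsewhere. The learner now uses the weights $y_l=X\mathbf 1_l$, $l\le n$. Because $(g'\mathbf 1_l)\cdot x=(g^{-1}x)_l$, its first layer outputs

$$z=(g^{-1}+\Delta)x,\qquad|\Delta|\le CD\tau.$$

Hence $\|f(x)-f(gz)\|\le P|\Delta|$. By Pinsker's inequality, the law of $z$ is within $C|\Delta|$ of the standard Gaussian in total variation.

Requesting the network $\psi h(z)$ at $\psi=0$ therefore answers the query $h$ for the target $f\circ g$, up to sign and an error $\tau\cdot\mathrm{poly}(n,1/\epsilon)$. The learner runs the query algorithm in this way and uses its output as the head. When that algorithm succeeds, the final error is at most $\epsilon/2+\sqrt\tau\cdot\mathrm{poly}(n,1/\epsilon)\le\epsilon$.

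The learner is isotropic, because all its weights are real combinations of the columns of $Y$ with coefficients determined by $\psi$-derivatives. □

**Theorem 3 (Classification Theorem).** *For algebras $\mathbb A$ and $\mathbb B$ on $\mathbb R^d$, the following are equivalent.*

*(a) All classes learnable over $\mathbb B$ are learnable over $\mathbb A$.*

*(b) $\mathcal E(\mathbb B)\subseteq\mathcal E(\mathbb A)$.*

*(c) $U(\mathbb A)\subseteq U(\mathbb B)$, and for $c\in U(\mathbb A)$ the products $cx$ are the same in both algebras.*

*If these conditions fail, there are targets of the form (8) that the $\mathbb B$-MLP learns in polynomial time by the algorithm of Section 4.1, while for large $n$ every isotropic learner over $\mathbb A$ needs cost $e^{\kappa n}$ to reach error below $\frac12$.*

*Proof.* By Lemma 1, both (b) and (c) are equivalent to $G_1(\mathbb A)\subseteq G_1(\mathbb B)$. Condition (b) also gives $G_n(\mathbb A)\subseteq G_n(\mathbb B)$ for all $n$, so it implies (a) by Lemma 4.

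Suppose that $E\in\mathcal E(\mathbb B)\setminus\mathcal E(\mathbb A)$. For $n\ge 2d$, take

$$u=d^{-1/2}(e_0,\dots,e_{d-1},0,\dots,0),\qquad v=\sqrt n\,Eu.$$

Theorem 1 applies to $f_{u,v}$ over $\mathbb B$. Since $|Xu|=|X|/\sqrt d$ for every $d\times d$ matrix $X$, we have $\operatorname{dist}(v,\mathcal E(\mathbb A)u)^2\ge\kappa n$. Theorem 2 with $\tau=1/K$ gives the lower bound, and (a) fails. □

The two extremes of this order are easy to describe.

**Corollary 1.** *If $U(\mathbb A)=\{\pm1\}$, everything learnable over some algebra of dimension $d$ is learnable over $\mathbb A$. Associative algebras with signed tables are minimal in the order of Theorem 3, and any two distinct ones are exponentially separated in both directions.*

*Proof.* In the first case, $\mathcal E=\mathbb R^{d\times d}$. In the second, every $e_a$ lies in $U(\mathbb A)$, so each $E\in\mathcal E$ satisfies $Ex=x(E1)$. By associativity, $\mathcal E$ is exactly the algebra of right multiplications. It has the least possible dimension $d$. It also determines the product, because $xy=Ex$ for the unique $E\in\mathcal E$ with $E1=y$. □

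### 4.4. Emulation by Gradient Flow

The learner in Lemma 4 is not a practical one. For signed tables, domination can also be realized by ordinary gradient flow with a penalty on first-layer outputs, and the inputs need not be Gaussian.

**Theorem 4.** *Let $\mathbb A$ and $\mathbb B$ have signed tables, with $\mathcal E(\mathbb B)\subseteq\mathcal E(\mathbb A)$, and let $p=\dim\mathcal E(\mathbb A)\le d^2$. There are a linear map $\lambda:\mathbb A^p\to\mathbb R^d$ and a quadratic form $q\ge0$ on $\mathbb A^p$ with the following property.*

*Consider a $\mathbb B$-network whose inputs have an invertible second-moment matrix. Suppose its loss is nonnegative and has a locally Lipschitz gradient, as a function of $\psi$ and an arbitrary real first-layer matrix. Replace each $y_i\cdot x$ by $\lambda(z_i)$, where $z_i=(y_{i1}\cdot x,\dots,y_{ip}\cdot x)$ is computed in $\mathbb A$, and add $\mu\sum_i\mathbb E\,q(z_i)$ to the loss.*

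*Start both networks with the same $\psi$ and with i.i.d. $N(0,\sigma^2)$ first-layer weights, suitably coupled. Under gradient flow, at each time $t>0$ their effective first-layer matrices and head parameters differ by $O(1/\mu)$ as $\mu\to\infty$.*

*Proof.* The matrices $R_a=B_a^TB_0$ are orthogonal. Since $B_a^TB_b=R_aR_b^{-1}$ and $R_b^{-1}$ is a polynomial in $R_b$, words in the $R_a$ span $\mathcal E(\mathbb A)$. We can therefore choose a basis $E_1=I,E_2,\dots,E_p$ with $E_j=R_{a(j)}E_{l(j)}$ and $l(j)<j$. Put

$$q(z)=\sum_{j=2}^p\big(\pi_0(z_j)-\pi_{a(j)}(z_{l(j)})\big)^2.$$

Let $B_a'$ be the matrices of $\mathbb B$. By (1), the penalty of a group of $p$ neurons vanishes exactly when

$$y_j=p^{-1/2}B_0E_jB_0'^Ty\quad(j=1,\dots,p)\qquad\text{for some }y\in\mathbb R^D.$$

This parametrization of the null space is an isometry. Write $B_a'^TB_0'=\sum_j\lambda_{aj}E_j$, and define $\pi_a(\lambda(z))=\sqrt p\sum_j\lambda_{aj}\pi_0(z_j)$. On the null space, $\lambda(z)$ is the product $y\cdot x$ computed in $\mathbb B$. Orthogonal projection onto the null space couples the two Gaussian initializations.

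The $\mathbb B$-flow exists for all times because the loss is nonnegative. Cut off the gradient of the unpenalized loss outside a large ball, making it bounded and Lipschitz. The component $\nu$ of the weights normal to the null space then satisfies

$$|\nu(s)|\le e^{-\kappa'\mu s}|\nu(0)|+O(1/\mu),$$

where $\kappa'>0$ depends on the input distribution. The remaining components satisfy the $\mathbb B$-flow up to an error $O(|\nu|)$, whose integral over $[0,t]$ is $O(1/\mu)$. Grönwall's inequality gives the claim and shows that the cutoff is inactive for large $\mu$. □

## 5. Examples

**Tessarines and quaternions.** For even $n$, let

$$u=n^{-1/2}(1,\boldsymbol j,1,\boldsymbol j,\dots),\qquad v^\pm=(\boldsymbol j,\pm1,\boldsymbol j,\pm1,\dots),\qquad f^\pm=f_{u,v^\pm}.$$

The product $\sqrt n\,u\boldsymbol j$ equals $v^+$ in $\mathbb T$ and $v^-$ in $\mathbb H$. By Theorem 1, the tessarine MLP learns $f^+$ and the quaternion MLP learns $f^-$ in polynomial time.

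Each algebra fails on the other target, even with the Adam optimizer used in [Carniello et al. 2021]. Let $\boldsymbol j^2=\sigma\in\{\pm1\}$ in the learner's algebra. The signed permutations

$$g_0(x_1,x_2)=(\sigma\boldsymbol jx_2,\ \boldsymbol jx_1),\qquad g_0'(y_1,y_2)=(y_2\boldsymbol j,\ \sigma y_1\boldsymbol j)$$

form a symmetry. The map $g_0$ fixes $(1,\boldsymbol j)$ and negates $(\boldsymbol j,-\sigma)$.

Apply this symmetry independently to each pair of entries with probability $\frac12$. For the other algebra's vector $v$, each of $|gv\pm\tilde gv|^2$ is eight times a binomial variable with parameters $n/2$ and $\frac12$. Lemma 3 applies with

$$\beta^2\le2\Big(\frac{1+e^{-8}}2\Big)^{n/2}\le2e^{-n/3}.$$

**Zero divisors.** Let $u=2^{-1/2}(1+\boldsymbol j,0,\dots,0)$ and $v=\sqrt n\,(1-\boldsymbol j,0,\dots,0)$. The target $f_{u,v}$ depends on a single tessarine. However, $(1+\boldsymbol j)\mathbb T$ is spanned by $1+\boldsymbol j$ and $\boldsymbol i+\boldsymbol k$, so $v\perp\mathcal E(\mathbb T)u$. By Theorem 2, isotropic tessarine learners need exponential cost. In $\mathbb H$ we have $v=-\sqrt{2n}\,u\boldsymbol j$, so the quaternion MLP learns the same target in polynomial time.

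**One changed sign.** The commutative algebra $\mathbb T'$ differs from $\mathbb T$ only in the sign of $\boldsymbol k^2$. In $\mathbb T'$,

$$(\boldsymbol{ki})\boldsymbol j=-1\ne1=\boldsymbol k(\boldsymbol{ij}),\qquad(\boldsymbol{kj})\boldsymbol i=-1\ne1=\boldsymbol k(\boldsymbol{ji}),\qquad(\boldsymbol{ik})\boldsymbol k=-\boldsymbol i\ne\boldsymbol i=\boldsymbol i(\boldsymbol{kk}).$$

For fixed $a$ and $b$, different coordinates of $c$ contribute to different coordinates of $(e_ac)e_b-e_a(ce_b)$. These three failures of associativity therefore force $U(\mathbb T')=\{\pm1\}$.

By Corollary 1, $\mathbb T'$ dominates every four-dimensional algebra with invertible $B_0$. Its neurons have as many parameters as tessarine neurons, and its MLP learns all the targets of this section in polynomial time.

The same argument shows that the octonions are dominant in dimension eight, because each of their imaginary units is the middle term of a non-associating triple of units.

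## 6. Concluding Remarks

Within the model of Section 3, the learning power of a hypercomplex algebra is determined exactly by the action of $U(\mathbb A)$. Commutativity does not settle the comparison: $\mathbb T$ and $\mathbb T'$ are both commutative, yet the first is minimal and the second is dominant.

The results have the following limits.

- The lower bounds assume inexact gradients, although exponentially small errors suffice. Some such assumption is needed for arbitrary heads, since stochastic gradient descent can emulate general learning algorithms [Abbe and Sandon 2020].
- Definition 2 counts gradient evaluations, size and precision, but not the computation between requests. The algorithm of Theorem 1 is polynomial in running time as well, though its exponents are large.
- The separating targets oscillate rapidly, so they do not predict which algebra will perform best on a particular data set.

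For coordinatewise optimizers such as Adam, we proved the lower bounds that distinguish tessarines from quaternions. A full classification for these optimizers remains open.
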